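Claude

*Autonomous unpublished manuscript*

*Article*

# The Cost of Frolov's Ansatz in a Velocity Tracking Problem for 2D Stokes Equations with Variable Density

**Abstract:** We consider $L^2$ velocity tracking by an unconstrained, quadratically penalized force for the stationary Stokes equations with variable density and a given $C^1$ viscosity. The domain is planar and simply connected, with fixed velocities on one inlet and one outlet. Earlier work uses Frolov's ansatz, in which the density is a function of the stream function. We compare such solutions with all weak solutions, under a common bound $M$ on the density. Suppose that the target is driven by a compactly supported $C^1$ force whose curl is nonzero at some point away from the closed streamlines of the target. Then, as $M\to\infty$, the optimal cost has exact order $M^{-3/4}\log M$ over all weak solutions and exact order $(\log M)^{-3/4}\log\log M$ over Frolov solutions. The main step shows that $n$ concentrated forces approximate such a target with optimal error of order $n^{-3/2}\log^2 n$. For fixed $M$, we find the supremum of the ratio of the two costs over all targets and penalties. Optimal weak solutions exist under every admissible density bound, but can fail to exist without one.

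## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. A slow steady flow with velocity $\mathbf u$, pressure $\pi$ and density $\rho$ obeys

$$-\operatorname{div}[\mu D(\mathbf u)]+\nabla\pi=\rho\mathbf f,\qquad \mathbf u\cdot\nabla\rho=0,\qquad \operatorname{div}\mathbf u=0\quad\text{in }\Omega. \tag{1}$$

Here $D(\mathbf u)$ is the symmetric gradient, $\mu\in C^1(\overline\Omega)$ is positive, and $\mathbf f$ is the control. The boundary $\Gamma$ consists of an inlet arc $\Gamma_1$, an outlet arc $\Gamma_2$, and two walls between them, whose union is $\Gamma_3$. With a friction coefficient $\alpha\ge0$, we impose

$$\mathbf u=\mathbf u_0,\ \ \rho=\rho_0\ \text{ on }\Gamma_1,\qquad \mathbf u=\mathbf g\ \text{ on }\Gamma_2,\qquad \mathbf u\cdot\mathbf n=0,\ \ [\mu D(\mathbf u)\mathbf n+\alpha\mathbf u]_{\rm tang}=\mathbf 0\ \text{ on }\Gamma_3. \tag{2}$$

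Given a target $\mathbf u_d\in\mathbf L^2(\Omega)$ and $\alpha_f>0$, the task is to minimize

$$J=\tfrac12\|\mathbf u-\mathbf u_d\|_{L^2}^2+\tfrac{\alpha_f}2\|\mathbf f\|_{L^2}^2 .$$

Baranovskii, Lenes, Mallea-Zepeda, Rodríguez and Vásquez [1] proved the existence of optimal solutions for a class of control problems that contains this one, for $C^1$ domains and suitable boundary data. Following Frolov [2], they write $\rho=\eta(\psi)$, where $\psi$ is the stream function. The inlet data determine $\eta$ on a compact interval, and an arbitrary positive, bounded, continuous extension is then fixed. The same ansatz underlies the existence results of Santos [3] and of He and Liao [4], and the control results in [5–7].

This leaves two questions. How much does the optimal cost depend on the extension? How much can it be lowered by dropping the ansatz? It is classical that boundary data do not determine a transported quantity on closed streamlines [8]. Planar transport along level curves is analyzed in [9], and steady Euler flows whose vorticity is not a function of the stream function are constructed in [10]. To our knowledge, the effect of this freedom on the optimal cost has not been estimated.

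Let $\Phi_{\rm W}(M)$ be the infimum of $J$ over all weak solutions with $\rho\le M$. Let $\Phi_{\rm F}(M)$ be the infimum over Frolov solutions, with all extensions $\eta\le M$ allowed. Our main result (Theorem 3) concerns targets driven by a compactly supported $C^1$ force whose curl is nonzero somewhere away from their closed streamlines. For these targets, as $M\to\infty$,

$$\Phi_{\rm W}(M)\asymp\frac{\log M}{M^{3/4}},\qquad \Phi_{\rm F}(M)\asymp\frac{\log\log M}{(\log M)^{3/4}}, \tag{3}$$

where $\asymp$ denotes two-sided bounds with constants independent of $M$. So the choice of extension alone can make the optimal cost arbitrarily small. However, Frolov solutions need an exponentially larger density to match general weak solutions.

The reason is that heavy fluid is cheap to push, and it can be stored in small eddies. One eddy costs about $1/M$ in general. Under the ansatz it costs about $1/\log M$, because $\psi$ must leave its inlet range. With $n$ optimally placed eddies, the squared tracking error has order $n^{-3}\log^4n$. Balancing the two costs gives (3).

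Placing the eddies amounts to a quadrature problem for divergence-free $H^2$ fields. Without the divergence constraint, the best order is $n^{-1}$ [11]. With it, we obtain $n^{-3/2}\log^2n$ by putting the nodes on a branching network. The network is the dyadic one of branched transport [12], and its nodes resemble a sparse grid [13]. The logarithm reflects the known fact that planar Lebesgue measure cannot be irrigated at the critical exponent $1/2$ [14]. Bounding a quadrature error from below by a function that the nodes cannot detect is a standard method [11], as is matching a branching construction with an ansatz-free lower bound [15].

Section 2 describes weak solutions. Section 3 solves the approximation problem for concentrated forces. Section 4 proves the existence of optimal weak solutions, the laws (3), and a sharp comparison for fixed $M$. Appendix A lists the main symbols.

## 2. Preliminaries

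### 2.1. Notation and Function Spaces

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and set $\nabla^\perp=(\partial_2,-\partial_1)$ and $\operatorname{curl}\mathbf p=\partial_1p_2-\partial_2p_1$. Positive constants $c,C$ may depend on the data, including $\mathbf u_d$ and $\alpha_f$. They never depend on $M$ or on the integers $m,n$ used below.

Let $\mathbf H_\sigma$ be the space of divergence-free fields in $\mathbf H^1(\Omega)$ that are tangent to $\Gamma_3$. Let $\mathbf V_\sigma$ be its subspace of fields vanishing on $\Gamma_1\cup\Gamma_2$. Let $\mathcal U$ be the set of fields in $\mathbf H_\sigma$ equal to $\mathbf u_0$ on $\Gamma_1$ and to $\mathbf g$ on $\Gamma_2$. Throughout, we assume

$$\mathcal U\ne\varnothing,\qquad \mathbf u_0\cdot\mathbf n<0\ \text{ a.e. on }\Gamma_1,\qquad \mathbf g\cdot\mathbf n>0\ \text{ a.e. on }\Gamma_2,\qquad 0<\rho_0\in C(\overline\Gamma_1).$$

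Put $\rho_*=\min\rho_0$ and $\rho^*=\max\rho_0$.

Each $\mathbf u\in\mathcal U$ equals $\nabla^\perp\psi$ with $\psi\in H^2(\Omega)\subset C(\overline\Omega)$. We normalize $\psi$ to equal $0$ on one wall and the total flux $Q>0$ on the other. It then maps each of $\overline\Gamma_1,\overline\Gamma_2$ homeomorphically onto $[0,Q]$, and its trace does not depend on $\mathbf u$. Stream functions of fields in $\mathbf V_\sigma$ are normalized to vanish on $\Gamma$.

By Korn's inequality, the form

$$a(\mathbf u,\mathbf z)=(\mu D(\mathbf u),D(\mathbf z))+\alpha\int_{\Gamma_3}\mathbf u\cdot\mathbf z$$

is coercive on $\mathbf V_\sigma$. Define the unforced flow $\mathbf u_*\in\mathcal U$ and the operator $S:\mathbf L^2(\Omega)\to\mathbf V_\sigma$ by

$$a(\mathbf u_*,\mathbf z)=0,\qquad a(S\mathbf p,\mathbf z)=(\mathbf p,\mathbf z)\qquad\forall\,\mathbf z\in\mathbf V_\sigma .$$

The operator $S$ is compact, and it is symmetric in $\mathbf L^2$.

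Suppose that a divergence-free $\mathbf v\in\mathbf H^1$ solves the momentum equation with right-hand side $\mathbf p$ in a disc $B_t\subset\Omega$ of radius $t$. Then

$$\|\mathbf v\|_{L^\infty(B_{t/2})}+t\|\nabla^2\mathbf v\|_{L^2(B_{t/2})}\le C\big(t^{-1}\|\mathbf v\|_{L^2(B_t)}+t\|\mathbf p\|_{L^2(B_t)}\big). \tag{4}$$

This is the rescaled interior $H^3$ estimate [16, Section 6] for the stream function, which solves a fourth-order equation in divergence form with $C^1$ coefficients and symbol $\frac\mu2|\xi|^4$.

Let $\Omega'\Subset\Omega$ be a smooth subdomain. By (4), $S$ maps $\mathbf L^2$ to $\mathbf H^2(\Omega')$. It also maps $\mathbf L^{6/5}$ to $\mathbf H^1$. By interpolation, it maps $\mathbf L^{3/2}$ to $\mathbf H^{3/2}(\Omega')\subset\mathbf L^\infty(\Omega')$. For $\mathbf p$ supported in $\Omega'$, duality gives

$$\|S\mathbf p\|\le C\sup\{(\mathbf p,\mathbf z):\operatorname{div}\mathbf z=0,\ \|\mathbf z\|_{H^2(\Omega')}\le1\},\qquad \|S\mathbf p\|_{L^3}\le C\|\mathbf p\|_{L^1}. \tag{5}$$

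Finally, $W^{2,1}$ embeds in $C^0$ in the plane. By the Poincaré inequality and scaling, on any square or disc $q$,

$$\inf_{P\text{ affine}}\|G-P\|_{L^\infty(q)}\le C\|\nabla^2G\|_{L^1(q)}. \tag{6}$$

### 2.2. Weak Solutions

**Definition 1 (Weak and Frolov solutions).** *A weak solution of (1), (2) is a triplet $(\mathbf u,\rho,\mathbf f)\in\mathcal U\times L^\infty(\Omega)\times\mathbf L^2(\Omega)$ such that $\rho>0$, $\mathbf u=\mathbf u_*+S(\rho\mathbf f)$, and*

$$\int_\Omega\rho\,\mathbf u\cdot\nabla\varphi=\int_{\Gamma_1}\rho_0(\mathbf u_0\cdot\mathbf n)\varphi\qquad\text{for all }\varphi\in H^1(\Omega)\text{ vanishing on }\Gamma_2. \tag{7}$$

*An extension is a positive, bounded function $\eta\in C(\mathbb R)$ with $\eta(\psi)=\rho_0$ on $\Gamma_1$. A Frolov solution is a weak solution with $\rho=\eta(\psi)$ for some extension $\eta$.*

Every such $\eta(\psi)$ satisfies (7), by smoothing $\eta$ and integrating by parts. For fixed $\eta$, Frolov solutions are therefore the solutions of [1, Definition 1].

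Let $\eta_0$ be the extension that is constant on $(-\infty,0]$ and on $[Q,\infty)$. Let $\mathcal N(\mathbf u)$ be the space of $\sigma\in L^\infty(\Omega)$ that satisfy (7) with zero right-hand side. Then (7) says that $\rho-\eta_0(\psi)\in\mathcal N(\mathbf u)$.

**Definition 2 (Eddy).** *A closed streamline of $\mathbf u\in\mathcal U$ is a Jordan curve in $\overline\Omega$ on which $\psi$ is constant. The domain inside it, which lies in $\Omega$, is an eddy.*

**Lemma 1.** *Let $\mathbf u\in\mathcal U$.*

*(a) If $O\subset\Omega$ is open and $\psi$ is constant on $\partial O$, then $\beta(\psi)1_O\in\mathcal N(\mathbf u)$ for all $\beta\in C(\mathbb R)$.*

*(b) Each $\sigma\in\mathcal N(\mathbf u)$ vanishes a.e. outside some measurable set $E$ such that $\beta(\psi)1_E\in\mathcal N(\mathbf u)$ for all $\beta\in C(\mathbb R)$.*

*(c) Let $\mathbf u\in\mathbf H^2_{\rm loc}(\Omega)$. Suppose that an open set $U\subset\Omega$ contains no zero of $\mathbf u$ and meets no closed streamline. Then $0<\psi<Q$ in $U$, and every $\sigma\in\mathcal N(\mathbf u)$ vanishes a.e. in $U$.*

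*(d) If $\mathbf u_k\to\mathbf u$ in $\mathbf L^2$ and $\sigma_k\in\mathcal N(\mathbf u_k)$ converge weakly-star to $\sigma$, then $\sigma\in\mathcal N(\mathbf u)$.*

**Proof.** (a) Let $\Theta$ be the primitive of $\beta$ with $\Theta(\psi)=0$ on $\partial O$. Then $1_O\Theta(\psi)\in H^1_0(\Omega)$. Hence $\beta(\psi)1_O\mathbf u=\nabla^\perp(1_O\Theta(\psi))$ is orthogonal to all gradients.

(b) The field $\sigma\mathbf u\in\mathbf L^4$ is divergence-free and has zero normal trace on $\Gamma_1$. So $\sigma\mathbf u=\nabla^\perp\zeta$, where $\zeta\in W^{1,4}(\Omega)\subset C(\overline\Omega)$ and $\zeta=0$ on $\Gamma_1$. Put $E=\{\zeta\ne0\}\cup\{\mathbf u=\mathbf 0\}$. Since $\nabla\zeta=\mathbf 0$ a.e. on $\{\zeta=0\}$, we have $\sigma=0$ a.e. outside $E$.

For $\beta\in C^1$, the function $\vartheta=\beta(\psi)\min\{1,j|\zeta|\}$ vanishes on $\Gamma_1$ and satisfies $\mathbf u\cdot\nabla\vartheta=0$. Integration by parts gives $\vartheta\in\mathcal N(\mathbf u)$. Now let $j\to\infty$, and then approximate a continuous $\beta$.

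(c) We have $\psi\in W^{2,4}_{\rm loc}(\Omega)\subset C^1(\Omega)$. The Morse–Sard theorem holds for planar $W^{2,p}_{\rm loc}$ functions with $p>2$ [17]. Thus almost every $s$ is a regular value of $\psi$.

Take a regular value $s\notin\{0,Q\}$ and a component $\gamma$ of $\Omega\cap\{\psi=s\}$ that meets $U$. It is not a closed curve, so it is a properly embedded open arc. Each end accumulates on a connected subset of $\Gamma\cap\{\psi=s\}$. This forces $0<s<Q$, in which case that set consists of one point of $\Gamma_1$ and one of $\Gamma_2$. The two ends cannot have the same limit, since $\overline\gamma$ would then be a closed streamline. So $\gamma$ reaches $\Gamma_1$.

Near any point of $\gamma$, use $\psi$ as one of two $C^1$ coordinates. The identity $\nabla\zeta=\sigma\nabla\psi$ shows that $\zeta$ depends locally on $\psi$ alone. Hence $\zeta$ is constant on $\gamma$, and the constant is zero.

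Such arcs are dense in $U$. Therefore $\zeta=0$ and $0\le\psi\le Q$ in $U$. The claims follow because $\nabla\psi\ne\mathbf 0$ there.

(d) The products $\sigma_k\mathbf u_k$ converge weakly in $\mathbf L^2$ to $\sigma\mathbf u$. □

## 3. Approximation by Concentrated Forces

Fix $\mathbf p_d\in\mathbf C^1_c(\Omega)$ and put $\omega=\operatorname{curl}\mathbf p_d$. We determine how well $S\mathbf p_d$ can be approximated using forces supported in $n$ small discs.

**Lemma 2.** *There are a smooth domain $\Omega'\Subset\Omega$ and a compact set $\mathcal K\subset\Omega'$ containing $\operatorname{supp}\mathbf p_d$ with the following property. For $m\ge1$ and $h=2^{-m}$, there are a $ch^2$-separated set $X\subset\mathcal K$ and vectors $\mathbf F_y$, $y\in X$, such that*

$$\#X\le Cmh^{-2},\qquad|\mathbf F_y|\le Ch^2,\qquad\sum_{y\in X}|\mathbf F_y|\le C,$$

*and, for all divergence-free $\mathbf z\in\mathbf H^2(\Omega')$,*

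$$\Big|(\mathbf p_d,\mathbf z)-\sum_{y\in X}\mathbf F_y\cdot\mathbf z(y)\Big|\le C\sqrt m\,h^3\|\mathbf z\|_{H^2(\Omega')}.$$

**Proof.** Use a partition of unity subordinate to finitely many squares, compactly contained in $\Omega$, with side $2^{-i}$ and vertices in $2^{-i-1}\mathbb Z^2$. After rescaling, it suffices to treat $\mathbf p_d$ supported inside the unit square, using nodes in $h^2\mathbb Z^2$. Write $\mathbf z=\nabla^\perp\phi$ there. We must approximate $(\mathbf p_d,\mathbf z)=\int\omega\phi$ using only values of $\nabla\phi$.

Let $\mathcal D_k$ be the family of dyadic subsquares of side $2^{-k}$. For $q\in\mathcal D_k$, let $x_q$ be its lower left corner and $\hat q$ its parent. Put $\omega_q=\int_q\omega$, so that $|\omega_q|\le C4^{-k}$. Since $\int\omega=0$,

$$\int\omega\phi=\sum_{q\in\mathcal D_m}\int_q\omega\,(\phi-\phi(x_q))+\sum_{k=1}^m\sum_{q\in\mathcal D_k}\omega_q\big(\phi(x_q)-\phi(x_{\hat q})\big). \tag{8}$$

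Write each difference as the integral of $\nabla\phi$ along a segment.

In the first sum, replace $\nabla\phi$ on $q$ by its affine interpolant at three vertices of $q$. This uses $O(h^{-2})$ nodes with weights $O(h^3)$. By (6), the total error is at most $Ch^3\|\nabla^3\phi\|_{L^1}$.

In the second sum, cut each nontrivial segment $[x_{\hat q},x_q]$ of level $k$ into $4^{m-k}$ equal pieces, and apply the trapezoidal rule on each. Level $k$ has at most $h^{-2}$ pieces, and its weights are $O(2^{-k}h^2)$. A node belongs to boundedly many pieces of each level. This proves the bounds on $\#X$ and $\mathbf F_y$.

Each piece of level $k$ is a side or diagonal of a dyadic square of side $2^kh^2$, starting at its lower left corner. No square is used more than three times. The union $\Sigma_k$ of these squares has area at most $4^kh^2$. The trapezoidal rule is exact for affine integrands, so (6) bounds the total error in the second sum by

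$$Ch^2\int|\nabla^3\phi|\sum_{k=1}^m2^{-k}1_{\Sigma_k}.$$

At each point, the inner sum is at most twice its largest term. Its squared $L^2$ norm is therefore at most $4\sum_k4^{-k}|\Sigma_k|\le4mh^2$. The Cauchy–Schwarz inequality completes the proof. □

Fix a smooth radial probability density $\kappa$ supported in the unit disc, and put $\kappa_r=r^{-2}\kappa(\cdot/r)$. By (6), $|\mathbf z(y)-\kappa_r*\mathbf z(y)|\le Cr\|\mathbf z\|_{H^2(\Omega')}$. For large $m$ and $0<r\le h^4$, Lemma 2 and (5) thus give

$$\mathbf p_1:=\sum_{y\in X}\mathbf F_y\kappa_r(\cdot-y),\qquad\|S(\mathbf p_1-\mathbf p_d)\|\le C\sqrt m\,h^3,\qquad\|\mathbf p_1\|_{L^1}\le C. \tag{9}$$

The next lemma shows that no other arrangement of nodes gives a better order.

**Lemma 3.** *Let $B$ be a disc and let $n$ be sufficiently large, depending only on $B$. Given at most $n$ discs of radius $n^{-3/4}$, there is a nonnegative $\phi\in C_c^\infty(B)$, constant on each of them, such that*

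$$\|\phi\|_{H^3}\le C\sqrt n,\qquad\int\phi\ge c\,\frac{\log^2n}{n}.$$

*The constants depend only on $B$.*

**Proof.** *Step 1: Construction.* Let $Y$ consist of the given centers and the points of $n^{-1/2}\mathbb Z^2\cap B$. Then $\#Y\le Cn$, and $\delta(x):=\operatorname{dist}(x,Y)\le Cn^{-1/2}$ in $B$.

Take a Whitney partition of unity $\{\theta_j\}$ on $\mathbb R^2\setminus Y$ [18, Chapter VI]. It is smooth, nonnegative and locally finite, with bounded overlap. There are points $\xi_j\in Y$ and an absolute constant $C_0\ge1$ such that

$$|\nabla^3\theta_j(x)|\le C\delta(x)^{-3},\qquad|x-\xi_j|\le C_0\delta(x)\qquad\text{on }\operatorname{supp}\theta_j.$$

Put $R=2C_0n^{-3/4}$. For $y\in Y$, define

$$T(y)=\min\sum_i\big(|y_{i+1}-y_i|-R\big)_+^2,$$

where the minimum is over chains in $Y$ that start at $y$ and end outside the concentric disc $\frac12B$. Then $T=0$ outside $\frac12B$, and

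$$|T(y)-T(y')|\le(|y-y'|-R)_+^2. \tag{10}$$

Set $\phi=\sum_jT(\xi_j)\theta_j$ off $Y$ and $\phi=T$ on $Y$. The value $\phi(x)$ is a convex combination of the values of $T$ on

$$Y(x)=\{y\in Y:|y-x|\le C_0\delta(x)\}.$$

If $|x-y|\le n^{-3/4}$ with $y\in Y$, then $Y(x)$ lies within distance $R$ of $y$, so $\phi(x)=T(y)$ by (10). Thus $\phi$ is smooth and is constant on each given disc. It vanishes on $B\setminus\frac34B$, and we redefine it to be zero outside $B$.

*Step 2: The norm.* Let $\ell(x)=\operatorname{diam}Y(x)\le2C_0\delta(x)$. Since $\sum_j\nabla^3\theta_j=0$, inequality (10) gives

$$|\nabla^3\phi(x)|\le C\ell(x)^2\delta(x)^{-3}.$$

List $Y$ as $z_1,z_2,\dots$ in farthest-point order [19]. That is, $z_i$ maximizes the distance $t_i$ to the preceding points, and $t_1=\infty$. The $t_i$ are nonincreasing, and every point of $Y$ is within distance $\tau$ of $\{z_i:t_i>\tau\}$.

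Suppose that $\ell=\ell(x)>0$. Apply this property, with $\tau=\ell/4$, to two points of $Y(x)$ at distance $\ell$. We obtain two distinct points at distance at most $3\ell/2$. The later one, $z_i$, satisfies $\ell/4<t_i\le3\ell/2$ and $t_i+|x-z_i|\le C\delta(x)$. Consequently,

$$|\nabla^3\phi(x)|^2\le C\sum_{i\ge2}\frac{t_i^4}{(t_i+|x-z_i|)^6}.$$

All terms have the same finite integral over $\mathbb R^2$. The Poincaré inequality now gives $\|\phi\|_{H^3}^2\le Cn$.

*Step 3: The integral.* For $y\in Y\cap\frac12B$, choose a minimizing chain with the fewest steps, and call its second point $y^+$. Put $l_y=(|y^+-y|-R)_+$. Then $T(y)=l_y^2+T(y^+)$, and the sequence $y,y^+,y^{++},\dots$ leaves $\frac12B$ without repetition.

For $x\in\frac14B\setminus Y$, start this sequence at a point $y_0\in Y(x)$ where $T$ is least, breaking ties by a fixed ordering. Denote it by $y_0,y_1,\dots$. For $y\in Y\cap\frac12B$, let $A_y$ be the set of $x$ whose sequence visits $y$. Since $\phi(x)\ge T(y_0)$,

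$$\int\phi\ge\sum_y|A_y|\,l_y^2\ge\frac{c}{n}\Big(\sum_yl_y|A_y|^{1/2}\Big)^2. \tag{11}$$

Let $k$ be the first index with $|y_k-x|>n^{-1/4}$. The triangle inequality and $s-1\ge\log s$ give

$$\sum_{i<k}\frac{l_{y_i}+R}{|y_i-x|}\ge\sum_{i<k}\log\frac{|y_{i+1}-x|}{|y_i-x|}\ge\frac14\log n-C.$$

Integrate over $x\in\frac14B$. The terms containing $R$ contribute at most $2\pi Rn^{-1/4}\#Y\le C$. For the other terms, use $\int_A|x-y|^{-1}dx\le2\sqrt{\pi|A|}$. We obtain

$$\sum_yl_y|A_y|^{1/2}\ge c\log n-C.$$

Together with (11), this proves the lemma. □

**Theorem 1 (Optimal approximation).** *Let $\mathbf p_d\in\mathbf C_c^1(\Omega)$, and suppose that $\operatorname{curl}\mathbf p_d$ has no zero on the closure of a disc $B\Subset\Omega$. Let $n$ be sufficiently large. For every union $\mathcal H$ of at most $n$ discs of radius $n^{-3/4}$ and every $\mathbf p\in\mathbf L^2(\Omega)$,*

$$\|S(\mathbf p-\mathbf p_d)\|+\|\mathbf p\|_{L^2(B\setminus\mathcal H)}\ge c\,n^{-3/2}\log^2n. \tag{12}$$

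*Conversely, there are forces $\mathbf p$, supported in $n$ discs of arbitrarily small radius, with $\|S(\mathbf p-\mathbf p_d)\|\le Cn^{-3/2}\log^2n$.*

**Proof.** Take $\phi$ from Lemma 3, and put $\mathbf z=\nabla^\perp\phi$ and $\mathbf v=S(\mathbf p-\mathbf p_d)$. Then

$$\int\omega\phi=(\mathbf p_d,\mathbf z)=(\mathbf p,\mathbf z)+(\mathbf v,\operatorname{div}[\mu D(\mathbf z)]).$$

The left side has modulus at least $cn^{-1}\log^2n$. Since $\mathbf z=\mathbf 0$ on $\mathcal H$, the right side has modulus at most $C\sqrt n\,(\|\mathbf p\|_{L^2(B\setminus\mathcal H)}+\|\mathbf v\|)$. This proves (12).

The converse is (9), with the largest $m$ for which the bound $Cm4^m$ on $\#X$ is at most $n$. □

## 4. Optimal Control Problem

For $M\ge\rho^*$, define

$$\Phi_{\rm W}(M)=\inf\{J:\ (\mathbf u,\rho,\mathbf f)\text{ is a weak solution with }\rho\le M\},$$

$$\Phi_{\rm F}(M)=\inf\{J:\ (\mathbf u,\eta(\psi),\mathbf f)\text{ is a Frolov solution with an extension }\eta\le M\}.$$

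For fixed $\eta$, the second problem is problem (38) of [1] with $\mathcal F=\mathbf L^2(\Omega)$, $\mathcal G=\{\mathbf g\}$ and $\widehat{\mathfrak J}=\mathfrak J_1$, up to an additive constant.

We use two conditions on the target.

**(T1)** $\mathbf u_d=\mathbf u_*+S\mathbf p_d$ for some $\mathbf p_d\in\mathbf C^1_c(\Omega)$.

**(T2)** Some point where $\operatorname{curl}\mathbf p_d\ne0$ has a neighborhood that meets no closed streamline of $\mathbf u_d$.

For example, take a rectangular channel with $\alpha=0$, $\mathbf u_0=\mathbf g=(1,0)$ on the vertical sides, and $\mu\in C^2(\overline\Omega)$. Both conditions hold for $\mathbf u_d=(1,0)+\nabla^\perp\phi$ whenever $0\not\equiv\phi\in C_c^\infty(\Omega)$ and $|\nabla\phi|<1$.

### 4.1. Existence of Optimal Weak Solutions

**Theorem 2 (Existence).** *For every $\mathbf u_d\in\mathbf L^2(\Omega)$ and $M\ge\rho^*$, the infimum $\Phi_{\rm W}(M)$ is attained.*

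**Proof.** Take a minimizing sequence $(\mathbf u_k,\rho_k,\mathbf f_k)$. Along a subsequence, $\rho_k\mathbf f_k\rightharpoonup\mathbf p$ in $\mathbf L^2$. Then $\mathbf u_k\to\mathbf u=\mathbf u_*+S\mathbf p$ in $\mathbf H^1$, and $\psi_k\to\psi$ uniformly.

Let $E_k$ be the set given by Lemma 1(b) for $\rho_k-\eta_0(\psi_k)$. By Lemma 1(d), a subsequence of $1_{E_k}$ converges weakly-star to some $\sigma\in\mathcal N(\mathbf u)$. Let $E$ be the set given by Lemma 1(b) for $\sigma$. Then $|E_k\setminus E|\to0$.

Put $\rho=M$ on $E$ and $\rho=\eta_0(\psi)$ elsewhere. By Lemma 1(b), $(\mathbf u,\rho,\mathbf p/\rho)$ is a weak solution. The functions $(\rho_k/\rho-1)_+$ are uniformly bounded and tend to zero in measure. Hence $\mathbf p/\rho$ is the weak limit of $\min\{1,\rho_k/\rho\}\mathbf f_k$. It follows that $\|\mathbf p/\rho\|\le\liminf\|\mathbf f_k\|$, so this solution is optimal. □

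### 4.2. Upper Bounds

We now enclose each force in (9) in heavy fluid. Let $N=\kappa*\log(1/|\cdot|)$. Then $\Delta N=-2\pi\kappa$, $N(x)=-\log|x|$ for $|x|\ge1$, and $N\ge0$ on the unit disc.

Both constructions start from the nodes $X$ of Lemma 2 with $m$ large. They use vortex stream functions $w_y$ and a fixed amplitude $\lambda$:

$$\mathbf p_2=-\frac12\sum_{y\in X}\mu(y)\nabla^\perp\Delta w_y,\qquad\mathbf p=\mathbf p_1+\lambda\mathbf p_2,\qquad\mathbf u=\mathbf u_*+S\mathbf p. \tag{13}$$

**Lemma 4.** *Under (T1), $\Phi_{\rm W}(M)\le CM^{-3/4}\log M$ for large $M$.*

**Proof.** Take $r=h^4$ and $e=(10,0)$, and define

$$w(x)=N(x)-N(x-e),\qquad w_y(x)=r\,w\Big(\frac{x-y}r\Big).$$

Both $\nabla w$ and $\nabla^2w$ belong to $L^2(\mathbb R^2)$. Put $C_1=1+\sup_{\Omega'}|\mathbf u_d|$ and $\lambda=10C_1$. The force $\mathbf p$ is supported in the closed discs of radius $r$ centered at the points $y$ and $y+re$. We call these discs the cores.

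Each summand of $\mathbf p_2$ has bounded $L^1$ norm. It annihilates affine fields, because $\int\Delta w=0$. By (6), its pairing with $\mathbf z$ is at most $C\|\nabla^2\mathbf z\|_{L^1(B(y,11r))}$. These discs are disjoint, so (5) gives $\|S\mathbf p_2\|\le Cr\sqrt{\#X}$. Using also (9) and $|\mathbf p|\le Cr^{-2}$, we obtain

$$\|\mathbf u-\mathbf u_d\|^2\le Cmh^6,\qquad\|\mathbf p\|^2\le Cr^{-2}\#X\le Cmh^{-10}. \tag{14}$$

Next we show that the cores are trapped. Put $t=h^{5/2}$. The disc $B(y,t)$ meets no core of another node. In this disc, $\mathbf v=\mathbf u-\mathbf u_d-\lambda\nabla^\perp w_y$ solves the momentum equation with right-hand side

$$\mathbf p_1-\mathbf p_d+\tfrac\lambda2(\mu-\mu(y))\nabla^\perp\Delta w_y+\lambda D(\nabla^\perp w_y)\nabla\mu .$$

The first term has $L^2(B(y,t))$ norm at most $Ch^2/r=Ch^{-2}$, and the others have bounded norm. Also $\|\mathbf v\|_{L^2(B(y,t))}\le C\sqrt m\,h^3$. By (4),

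$$\|\mathbf v\|_{L^\infty(B(y,t/2))}\le C\sqrt{mh}\le1.$$

Thus $|\nabla(\psi-\lambda w_y)|\le C_1$ on $B(y,14r)$.

We have $w\ge\log9$ for $|x|\le1$ and $w\le\log(13/3)$ for $|x|=3$. These bounds differ by more than $1/2$. Hence

$$\min_{\overline B(y,r)}\psi-\max_{\partial B(y,3r)}\psi\ge\tfrac12\lambda r-4C_1r>0.$$

For an intermediate level $s$, the open set $\{\psi>s\}\cap B(y,3r)$ contains the first core, and $\psi=s$ on its boundary. The second core is enclosed in a sublevel set in the same way. All these open sets are disjoint.

Put $\rho=M$ on their union and $\rho=\eta_0(\psi)$ elsewhere. By Lemma 1(a), $(\mathbf u,\rho,\mathbf p/M)$ is a weak solution. Choose the largest $m$ with $h^{-8}\le M$. Then (14) gives $J\le Cmh^6\le CM^{-3/4}\log M$. □

**Lemma 5.** *Under (T1), $\Phi_{\rm F}(M)\le C(\log M)^{-3/4}\log\log M$ for large $M$.*

**Proof.** In (13), take

$$\Lambda=h^{-8},\qquad r=\exp(-\Lambda),\qquad w_y(x)=1+\Lambda^{-1}N\Big(\frac{x-y}r\Big).$$

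Then $w_y\ge1$ on $B(y,r)$, and $w_y=-\Lambda^{-1}\log|x-y|$ outside it. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$. Put

$$\mathbf z_y=\nabla^\perp(\chi w_y),\qquad\widehat{\mathbf z}=\sum_y\mathbf z_y,\qquad G(x)=\frac1\Lambda\sum_y\frac1{r+|x-y|}.$$

Expanding the square and using the separation of the nodes, we find

$$\|G\|^2\le C\Lambda^{-2}\big(\Lambda\,\#X+m(\#X)^2\big)\le Cmh^6.$$

For $\mathbf z\in\mathbf V_\sigma$, integration by parts gives

$$a(\widehat{\mathbf z}-S\mathbf p_2,\mathbf z)=\sum_y\int_\Omega(\mu-\mu(y))D(\mathbf z_y):D(\mathbf z)-\sum_y\frac{\mu(y)}2\int_{\Omega\setminus\Omega'}\Delta\mathbf z_y\cdot\mathbf z .$$

The functions $|\widehat{\mathbf z}|$, $\sum_y|\mu-\mu(y)||D(\mathbf z_y)|$ and $1_{\Omega\setminus\Omega'}\sum_y|\Delta\mathbf z_y|$ are all bounded by $CG$. Coercivity therefore yields

$$\|\widehat{\mathbf z}\|+\|S\mathbf p_2-\widehat{\mathbf z}\|_{H^1}\le C\sqrt m\,h^3. \tag{15}$$

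So the stream function of $S\mathbf p_2$ equals $\chi\sum_yw_y+o(1)$, uniformly as $m\to\infty$. On every core $B(y,r)$, this sum is at least $1-C\#X/\Lambda$. Hence that stream function is at least $1/2$ on the cores.

By (5), (9) and the embedding $W^{1,3}\subset L^\infty$, the stream function of $\mathbf u_*+S\mathbf p_1$ is bounded independently of $m$. A fixed large $\lambda$ therefore makes $\psi\ge Q+1$ on $\operatorname{supp}\mathbf p$.

Take any extension $\eta\le M$ equal to $M$ on $[Q+1,\infty)$. Then $(\mathbf u,\eta(\psi),\mathbf p/M)$ is a Frolov solution. Choose the largest $m$ with $3h^{-8}\le\log M$, so that $M\ge r^{-3}$. Since $\|\mathbf p\|^2\le Cr^{-4}\#X$, estimates (9) and (15) give

$$J\le Cmh^6+Cr^2\#X\le Cmh^6\le C(\log M)^{-3/4}\log\log M.\qquad□$$

**Corollary 1 (Nonexistence without a density bound).** *For every $\mathbf u_d\in\mathbf L^2(\Omega)$ and $\alpha_f>0$,*

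$$\lim_{M\to\infty}\Phi_{\rm F}(M)=\lim_{M\to\infty}\Phi_{\rm W}(M)=\tfrac12\inf_{\mathbf u\in\mathcal U}\|\mathbf u-\mathbf u_d\|^2.$$

*If $\mathbf u_d\in\mathcal U\setminus\{\mathbf u_*\}$, then $J$ has no minimizer among all weak solutions, and none among Frolov solutions with unrestricted extension.*

**Proof.** The set $S(\mathbf C_c^1(\Omega))$ is dense in $\mathbf V_\sigma$, since its $a$-orthogonal complement is trivial. The limit therefore follows from Lemma 5. In the second assertion the infimum is zero, whereas $J=0$ would force $\mathbf f=\mathbf 0$ and $\mathbf u_d=\mathbf u_*$. □

### 4.3. Lower Bounds and Exact Orders

**Theorem 3 (Exact orders of the optimal costs).** *Suppose that (T1) and (T2) hold. There are $c,C>0$ such that, for all sufficiently large $M$,*

$$c\,\frac{\log M}{M^{3/4}}\le\Phi_{\rm W}(M)\le C\,\frac{\log M}{M^{3/4}},\qquad c\,\frac{\log\log M}{(\log M)^{3/4}}\le\Phi_{\rm F}(M)\le C\,\frac{\log\log M}{(\log M)^{3/4}}.$$

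**Proof.** The upper bounds are Lemmas 4 and 5. For the lower bounds, we show that a solution of small cost has heavy fluid in only a few small discs of a fixed square.

*Step 1: Localization.* Let $\psi_d$ be the stream function of $\mathbf u_d$. It is not constant on any disc in the neighborhood given by (T2). After a rigid change of coordinates, Lemma 1(c) gives $b,c_0>0$ with the following properties. Writing $K_i=[-ib,ib]^2$, the square $K_4\subset\Omega$ meets no closed streamline of $\mathbf u_d$, and

$$\partial_1\psi_d>c_0,\qquad\partial_2\psi_d>c_0,\qquad c_0<\psi_d<Q-c_0,\qquad|\omega|>c_0\quad\text{on }K_4.$$

Put $L=M$ in the general case and $L=\log M$ in the Frolov case. Let $n=\lceil L^{1/4}\log L\rceil$. It suffices to consider admissible solutions with

$$J\le\varepsilon L^{-3/4}\log L, \tag{16}$$

where $\varepsilon>0$ is a small constant fixed in Step 2. For $\mathbf v=\mathbf u-\mathbf u_d=S(\rho\mathbf f-\mathbf p_d)$ and $\vartheta=\psi-\psi_d\in H_0^1(\Omega)$, we have

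$$\|\vartheta\|_{H^1}^2\le CJ,\qquad\|\mathbf v\|_{H^2(K_4)}^2\le C(M^2J+1). \tag{17}$$

*Step 2: Counting bad squares.* Divide $K_4$ into equal closed squares $q$ of side $r\in[\frac12L^{-1/2},L^{-1/2}]$.

In the general case, call $q$ bad if $\max_q|\mathbf v|\ge c_0$. The rescaled Sobolev inequality gives

$$\max_q|\mathbf v|^2\le C\int_q\big(M|\mathbf v|^2+M^{-1}|\nabla^2\mathbf v|^2\big).$$

In the Frolov case, call $q$ bad if $\max_q|\vartheta|\ge c_0$. Here we use

$$\max_q|\vartheta|^2\le C\int_q\big(r^{-2}|\vartheta|^2+(\log M)|\nabla\vartheta|^2+M^{-2}|\nabla^2\vartheta|^2\big).$$

This is the Brezis–Gallouet inequality [20] in additive form. To obtain it, rescale $q$ to unit size, subtract the mean, extend to the plane, and apply the Cauchy–Schwarz inequality separately to the frequencies below and above $M$.

Summing over $q$ and using (17), we find at most $C(LJ+1)$ bad squares in either case. Fix $\varepsilon$ so that this number is at most $n$ for large $M$. Let $\mathcal H$ be the union of the closed discs of radius $5nr$ about their centers. We claim that

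$$\rho\le\rho^*\quad\text{a.e. in }K_1\setminus\mathcal H. \tag{18}$$

In the Frolov case this is immediate, since $0<\psi<Q$ in $K_4$ outside the bad squares.

*Step 3: Proof of (18) for general weak solutions.* Call a horizontal or vertical chord of $K_4$ clean if it misses all bad squares. In each direction, the positions of the other chords form a set of measure at most $nr$, and $nr\to0$ as $M\to\infty$.

The function $\psi$ is strictly increasing along a clean chord, so the chord meets a given closed streamline at most once. Consequently, if a clean chord contains a point of an eddy, then one of its two parts from that point to $\partial K_4$ lies entirely in the eddy.

Let a closed streamline meet $K_1$ at $y$, and let $O$ be its eddy. Suppose that $O\not\subset B(y,4nr)$. Since $O$ is connected and $y\in\partial O$, it contains a path in $K_2$ whose endpoints are at least $3nr$ apart. One coordinate projection of this path is longer than $nr$, so the path meets a clean chord. Hence $O$ contains a horizontal or vertical segment of length $b$ in $K_3$. Applying the same observation to the perpendicular clean chords through this segment gives

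$$|O\cap K_4|\ge b(b-nr)\ge b^2/2.$$

This cannot happen along a sequence $M\to\infty$. Indeed, (16) would give $\mathbf u\to\mathbf u_d$ in $\mathbf L^2$. By Lemma 1(a),(d), a weak-star limit of the functions $1_O$ would belong to $\mathcal N(\mathbf u_d)$ and have positive integral over $K_4$. That contradicts Lemma 1(c).

Thus $O\subset B(y,4nr)$ for all large $M$. Since $\psi$ is constant on $\partial O$, it has a critical point in $O$, and this point lies in a bad square. Hence $y\in\mathcal H$.

The open set $\operatorname{int}K_1\setminus\mathcal H$ therefore meets no closed streamline of $\mathbf u$, and $\mathbf u$ has no zero there. Lemma 1(c) gives $\rho=\eta_0(\psi)$ a.e. in this set, which proves (18).

*Step 4: Conclusion.* For large $M$, we have $5nr\le n^{-3/4}$. Apply Theorem 1 with $\mathbf p=\rho\mathbf f$ and $B$ the disc inscribed in $K_1$. By (18),

$$c\,n^{-3/2}\log^2n\le\|\mathbf v\|+\rho^*\|\mathbf f\|\le C\sqrt J.$$

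Therefore $J\ge cn^{-3}\log^4n\ge cL^{-3/4}\log L$. □

### 4.4. A Fixed Density Bound

The two optimal costs can also differ at moderate densities.

**Theorem 4 (Best comparison constant).** *Fix $M\ge\rho^*$. For all $\mathbf u_d\in\mathbf L^2(\Omega)$ and $\alpha_f>0$,*

$$\Phi_{\rm W}(M)\le\Phi_{\rm F}(M)\le(M/\rho_*)^2\,\Phi_{\rm W}(M).$$

*No constant smaller than $(M/\rho_*)^2$ works for all $\mathbf u_d$ and $\alpha_f$.*

**Proof.** A weak solution $(\mathbf u,\rho,\mathbf f)$ yields the Frolov solution $(\mathbf u,\eta_0(\psi),\rho\mathbf f/\eta_0(\psi))$. This proves the second inequality, and the first is immediate.

For sharpness, fix $\varepsilon>0$ and let $I=\{s\in(0,Q):\eta_0(s)<\rho_*+\varepsilon\}$. Choose $y\in\Omega$ where the stream function of $\mathbf u_*$ lies in this nonempty open set. Run the construction of Lemma 4 with $\mathbf p_d=\mathbf 0$, $X=\{y\}$ and $\mathbf F_y=\mathbf 0$, keeping $M$ fixed. It gives a weak solution $(\widetilde{\mathbf u},\widetilde\rho,\mathbf p/M)$, where $\mathbf p\ne\mathbf 0$ is smooth, divergence-free and supported near $y$.

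As $m\to\infty$, we have $\|S\mathbf p\|\to0$, while $\|S\mathbf p\|_{L^3}$ stays bounded by (5). So $S\mathbf p\to\mathbf 0$ in $\mathbf L^{5/2}$, and its stream function tends to zero uniformly. Fix $m$ so large that the stream function $\widetilde\psi$ of $\widetilde{\mathbf u}$ maps $\operatorname{supp}\mathbf p$ into $I$. For the target $\mathbf u_d=\widetilde{\mathbf u}$,

$$\Phi_{\rm W}(M)\le\frac{\alpha_f\|\mathbf p\|^2}{2M^2}. \tag{19}$$

Let $\alpha_f\to0$, and take Frolov solutions with $\eta\le M$ and $J\le\Phi_{\rm F}(M)+\alpha_f^2=O(\alpha_f)$. Their controls are bounded in $\mathbf L^2$. Their velocities are bounded in $\mathbf H^1$ and converge to $\mathbf u_d$ in $\mathbf L^2$. Hence $\psi\to\widetilde\psi$ uniformly, and eventually $\rho\le\rho_*+\varepsilon$ on $\operatorname{supp}\mathbf p$. Testing with $\mathbf p\in\mathbf V_\sigma$ gives

$$\|\mathbf p\|^2=(\rho\mathbf f,\mathbf p)-a(\mathbf u-\mathbf u_d,\mathbf p)\le(\rho_*+\varepsilon)\|\mathbf f\|\|\mathbf p\|+o(1).$$

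It follows that

$$\liminf_{\alpha_f\to0}\frac{\Phi_{\rm F}(M)}{\alpha_f}\ge\frac{\|\mathbf p\|^2}{2(\rho_*+\varepsilon)^2}.$$

Compare this with (19) and let $\varepsilon\to0$. □

**Remark 1.** *The target in this proof satisfies (T1), and (19) holds for it for every $M\ge\rho^*$. So condition (T2) cannot be omitted from Theorem 3.*

## 5. Conclusions

For $L^2$ velocity tracking in the setting above, the existence theorem of [1] extends to all weak solutions with a common density bound. It fails without such a bound. Within Frolov's formulation, the boundary data do not determine the optimal cost, since large extensions remove the effect of the control penalty.

For targets satisfying (T1) and (T2), Theorem 3 gives the exact rate of this effect in both classes. In particular, $\Phi_{\rm F}(\exp M)\asymp\Phi_{\rm W}(M)$.

The constructions produce large velocity gradients, so these conclusions do not cover the vorticity and dissipation functionals also considered in [1]. Control constraints and merely continuous viscosities are not treated either.

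## Appendix A

**Table A1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $\psi$, $Q$ | stream function, total flux |
| $\rho_*$, $\rho^*$ | least and greatest inlet density |
| $M$ | bound on the density |
| $\eta$, $\eta_0$ | an extension, the extension by constants |
| $\mathbf u_*$, $S$ | unforced flow, Stokes solution operator |
| $\mathbf u_d$, $\mathbf p_d$, $\omega$ | target, its driving force, the curl of that force |
| $\mathcal N(\mathbf u)$ | transported quantities with zero inflow |
| $\Phi_{\rm W}$, $\Phi_{\rm F}$ | optimal costs over weak and Frolov solutions |
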